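# An Integral Form of Shepherd's Theorem on Near-Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph is *near-bipartite* if the non-neighbours of each node induce a bipartite graph. Shepherd proved that the nontrivial facets of the stable set polytope of such a graph are joins of clique and prime antiweb inequalities. We strengthen this description to an integral min-max theorem. If rank inequalities suffice for a near-bipartite graph, then its clique, prime antiweb and nonnegativity inequalities form a totally dual integral system. If a near-bipartite graph has no induced prime antiweb of stability number at least three, then an explicit system with right-hand sides 2 is totally dual half-integral. Every near-bipartite graph with connected complement falls under one of these cases, and Shepherd's theorem follows for the whole class. Half-integrality is best possible, even if all valid integral inequalities with right-hand side below any fixed bound are added. As a consequence, every near-bipartite t-perfect graph is dual (strongly) t-perfect.

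Mathematics Subject Classification: 05C69, 05C70, 90C57.

Key words: Near-bipartite graph, quasi-line graph, stable set polytope, total dual integrality, t-perfect.

## 1 Introduction

### 1.1 Stable Set Polytopes and Dual Integrality

For a graph $G=(V,E)$, let $P(G)$ be the convex hull of the incidence vectors $\chi^S$ of its stable sets. For $w\in\mathbf Z_+^V$, let $\alpha_w(G)$ be the maximum weight of a stable set. We write $\alpha$ and $\omega$ for the stability and clique numbers, and identify node sets with the subgraphs they induce. A *rank inequality* has the form $x(U)\le\alpha(U)$. A linear system is *totally dual integral* (TDI) if the dual linear program has an integral optimal solution for every integral objective with finite optimum. *Total dual half-integrality* is defined similarly.

The *web* $W^n_{k-1}$ has node set $\mathbf Z_n$, two nodes being adjacent if their circular distance is at most $k-1$. A *window* is a set of $k$ consecutive nodes. If $n\ge 2k$, the clique number is $k$, since a clique through $0$ contains at most one of $t,t-k$ for each $0<t<k$. The web is *prime* if $k\ge2$, $n\ge 2k+1$ and $\gcd(n,k)=1$. Its complement is then a *prime antiweb*. For $k=2$ these are the odd holes and odd antiholes.

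A graph $G$ is *near-bipartite* if $G-N(v)$ is bipartite for every node $v$. The *join* of the rank inequalities of disjoint sets $U_i$ which are pairwise complete to each other is $\sum_i x(U_i)/\alpha(U_i)\le1$.

**Theorem 1.1 (Shepherd [15])** *For a near-bipartite graph $G$, every nontrivial facet of $P(G)$ is given by a join of clique and prime antiweb inequalities.*

Wagler showed that no joins are needed for antiwebs [16] or, more generally, for complements of fuzzy circular interval graphs [17]. The theorem has also been applied to the imperfection ratio [6], to t-perfection [2] and to the Lovász–Schrijver operator [1]. These results determine or use the facets. Our subject is the integrality of the dual solutions.

We use three families of valid inequalities:

$$x(K)\le 1\qquad (K\text{ a clique}),\tag{1}$$

$$x(A)\le\alpha(A)\qquad (A\text{ a prime antiweb}),\tag{2}$$

$$x(K)+x(K')+x(A_1)+\dots+x(A_r)\le 2.\tag{3}$$

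In (3), $K$ and $K'$ are cliques, which may overlap or be empty, and $A_1,\dots,A_r$ ($r\ge0$) are odd antiholes. The sets $K\cup K',A_1,\dots,A_r$ are disjoint and pairwise complete. Thus (3) is the sum of two of Shepherd's joins.

Our main result, Theorem 5.2, concerns a near-bipartite graph $G$, with nonnegativity constraints understood. The system (1), (2) is TDI if no node is complete to a prime antiweb. The system (3) is totally dual half-integral if $G$ has no prime antiweb with $\alpha\ge3$. One of these hypotheses holds whenever $\overline G$ is connected. In general the result applies to each component of $\overline G$ separately, and this recovers Theorem 1.1. The proof uses neither Theorem 1.1 nor Lehman's theorems.

### 1.2 Quasi-Line Graphs

We work mostly in the complement $H=\overline G$. This is a *quasi-line graph*: each neighbourhood is the union of two cliques. In particular $H$ is claw-free.

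A graph is a *fuzzy circular interval graph* if there are a map $\phi$ from its nodes to a circle, and closed intervals of the circle, no two with a common end, such that for distinct nodes $u,v$:

- $u,v$ are adjacent if $\phi(u)=\phi(v)$, or if some interval contains both images and has at least one in its interior;
- $u,v$ are nonadjacent if their images are distinct and lie in no common interval.

If the intervals do not cover the circle, we may cut it open to a line, and we speak of a *fuzzy linear interval graph*.

A *stripe* is a graph $S$ with two disjoint, possibly empty, cliques $A,B$, its *ends*. A *composition* is built from a set of *junctions* and a disjoint collection of stripes and single nodes, the latter called *spots*. Each spot is assigned to two distinct junctions, and the two ends of each stripe are assigned to distinct junctions, one each. For each junction $p$, the set $Q_p$ of all nodes assigned to $p$ is then made into a clique.

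We need the following graph form of [5, Theorem 1.1]. A stripe with only one end is given an empty second end.

**Theorem 1.2 (Chudnovsky, Seymour [5])** *A connected quasi-line graph is either a fuzzy circular interval graph or a composition in which every stripe $S$ is a fuzzy linear interval graph with $\phi(a)<\phi(c)<\phi(b)$ for all $a\in A$, $c\in S-(A\cup B)$, $b\in B$.*

We also use the following lemma.

**Lemma 1.3 (Hajnal [7])** *In any graph, the sizes of the union and the intersection of all maximum cliques add up to at least $2\omega$.*

### 1.3 Triangle-Free 2-Matchings

Petersen [13] proved that every $2k$-regular multigraph splits into $k$ 2-factors. We shall need 2-factors which avoid prescribed triangles. These need not exist: if the line graph of a cubic graph splits into triangle-free 2-factors, then the cubic graph has a perfect matching (Kouider and Sabidussi [11]). We show in Section 2 that this obstruction disappears when every edge is doubled.

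Our tool is the following exchange theorem. A *2-matching* is an edge set of maximum degree at most two. It is *$\mathcal S$-free* if it contains no member of $\mathcal S$.

**Theorem 1.4 (Kobayashi, Noguchi [10, Theorem 4])** *Let $\mathcal S$ be a set of triangles in a simple graph, and let $X_1,X_2$ be $\mathcal S$-free 2-matchings. Then $X_1\triangle X_2$ can be partitioned into alternating trails such that $X_1\triangle P$ and $X_2\triangle P$ are $\mathcal S$-free 2-matchings for each trail $P$ of the partition.*

## 2 Double Covers of Multigraphs

We first adapt Theorem 1.4 to parallel edges. Consider a multigraph, with loops allowed, whose edges are red or blue. A vertex is *balanced* if its red and blue degrees are equal and at most two. A *leaf* is a vertex of degree one. To *switch* an edge is to change its colour.

**Lemma 2.1** *Suppose that every vertex is balanced or a leaf, and that there is a leaf. Then one can switch a set of edges, incident with exactly two leaves, so that all other vertices remain balanced and no new monochromatic triangle arises.*

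**Proof:** We use induction on the number of vertices of degree four.

Suppose first that no edge of a triangle has a parallel edge. Replace each loop, and each edge having a parallel edge, by an alternating path of length three whose outer edges have the old colour. The new vertices are balanced, so the three edges must be switched together. Hence we may assume that the graph is simple.

Let $X_1,X_2$ be the colour classes and $\mathcal S$ the set of non-monochromatic triangles. At each vertex of degree two attach a pendant edge belonging to both $X_1$ and $X_2$. Apply Theorem 1.4 and take a trail $P$ containing the edge at an original leaf. Since both $X_i\triangle P$ are 2-matchings, $P$ has equally many red and blue edges at every balanced vertex. Its other end is therefore a leaf, and we switch $P$.

Now suppose that a triangle on $a,b,c$ has an edge $e=ab$ with a parallel edge $e'$. Let $D$ consist of the triangle and $e'$. Both $a$ and $b$ have degree four.

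*Case 1: some such $D$ has two edges of each colour.* Contract $D$ to a vertex $x$, which is balanced, and apply induction. Triangles with at most one vertex in $\{a,b,c\}$ survive the contraction, so only the others need attention.

If $x$ has degree two or carries a loop, then either all or none of its edges were switched, and we treat $D$ in the same way. Otherwise $x$ has four edges: one from $a$, one from $b$ and two from $c$. Colour $bc$ like the edge from $a$, colour $ac$ like the edge from $b$, and colour $e,e'$ like the two edges from $c$. Each of $a,b,c$ then sees the same four colours as $x$. A triangle with at least two vertices in $\{a,b,c\}$ has the colours of three distinct edges at $x$, so it is not monochromatic.

*Case 2: no such $D$ has two edges of each colour.* Then $e,e'$ have different colours, since otherwise $ac$ and $bc$ would both have the other colour. Delete $e,e'$ and apply induction. Both or neither of the two remaining edges at $a$ were switched, and we treat $e,e'$ in the same way.

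In any triangle through $e$ or $e'$, the other two edges originally had the same colour, because Case 1 fails. If that triangle was not monochromatic, its two edges at $a$ had different colours, and they still do. □

Let $M$ be a loopless multigraph. A *triple system* $\mathcal T$ assigns to some 3-sets $W$ of vertices one set $T$ of edges with both ends in $W$. We call $W$ the *triple* of $T$. The set $T$ need not contain all edges inside $W$.

The *constraints* are the stars $\delta(v)$ and the members of $\mathcal T$. A *2-packing* is a vector $z\in\mathbf Z_+^{E(M)}$ with $z(R)\le2$ for each constraint $R$. If $z$ satisfies the star constraints, it can violate $T\in\mathcal T$ only when its support contains a triangle inside $T$.

**Theorem 2.2** *If every constraint has at most $k$ edges, then the all-2 vector is a sum of $k$ 2-packings.*

**Proof:** Double every edge, also within the members of $\mathcal T$. Extend the result to a loopless $2k$-regular multigraph by taking a second copy and joining each vertex to its copy by enough parallel edges. The added edges belong to no member of $\mathcal T$.

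By Petersen's theorem there is a partition into 2-factors $X_1,\dots,X_k$. Call a triangle *bad* if it lies both in some $X_i$ and in a member of $\mathcal T$. Choose the partition with fewest bad triangles. It suffices to show that there are none.

Suppose that $T$, with triple $W$, contains a bad triangle in $X_1$. The numbers $t_i=|X_i\cap T|$ are at most 3, their sum is even and at most $2k$, and $t_1=3$. If some $t_i$ equals 1, put $J=\{1,i\}$. Otherwise some other $t_i$ equals 3 and some $t_j$ equals 0, and we put $J=\{1,i,j\}$. In both cases the set $T^*=T\cap\bigcup_{i\in J}X_i$ has $2|J|$ edges.

For $i\in J$ let $Y_i=X_i-T$, and let $f_i$ be the sum of the degrees of $Y_i$ on $W$. All other degrees of $Y_i$ are two, so $f_i$ is even. Also $\sum_{i\in J} f_i=6|J|-4|J|=2|J|$.

If the $f_i$ are not all 2, take $i,j$ with $f_i\ge4$ and $f_j=0$. Colour $Y_i$ red and $Y_j$ blue, and balance the vertices of $W$ by attaching blue pendant edges. Apply Lemma 2.1 and discard the pendant edges. This lowers $f_i$ by two and raises $f_j$ by two. It preserves all degrees outside $W$ and creates no bad triangle. Repeating the step, we reach $f_i=2$ for all $i\in J$.

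For $v\in W$, the number of edge-ends of $\bigcup_{i\in J} Y_i$ at $v$ is $2|J|-\deg_{T^*}(v)$. This is also the number of edges of $T^*$ not incident with $v$. Pair these edges with these edge-ends, and put each edge into the class of its partner. Class $i$ then has degree $f_i=2$ at every vertex of $W$, so we again have $k$ 2-factors.

No bad triangle now uses an edge $ab\in T^*$. Its vertex set cannot be $W$, since each class in $J$ has only two edges of $T$. If its third vertex is outside $W$, then the corresponding $Y_i$ has an edge-end at $a$, one at $b$, and the partner of $ab$. This contradicts $f_i=2$. The number of bad triangles has thus decreased, a contradiction. □

## 3 Fuzzy Circular Interval Graphs

A *web partition* of $H$ is a partition of its nodes into stable sets and induced prime webs whose clique numbers add up to $\omega(H)$. For any partition, the sum of the clique numbers is at least $\omega(H)$.

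Disjoint cliques $A,B$ form a *homogeneous pair* if each other node is adjacent to all or none of $A$, and to all or none of $B$. The reduction in the next lemma was used for colouring by King and Reed [9].

**Lemma 3.1** *Let $A,B$ be a homogeneous pair of cliques in $H$ and let $Q$ be a maximum clique of $H[A\cup B]$. Obtain $H'$ by deleting all edges between $A$ and $B$ which are not inside $Q$. For every partition $(U_i)$ of the nodes there is a partition $(U_i^*)$ with $|U_i^*|=|U_i|$ and $\omega(H[U_i^*])\le\omega(H'[U_i])$. In particular, $\omega(H')=\omega(H)$.*

**Proof:** Put $Z_i=U_i\cap(A\cup B)$, and let $\mu_i$ be the maximum number of disjoint nonadjacent pairs in $H'[Z_i]$. By König's theorem, $\omega(H'[Z_i])=|Z_i|-\mu_i$. By the same theorem, the maximum number of disjoint nonadjacent pairs in $A\cup B$ is $|A|+|B|-|Q|$, both in $H$ and in $H'$.

Hence $H[A\cup B]$ has $\sum\mu_i$ such pairs. Give $\mu_i$ of them to $U_i^*$. Distribute the rest of $A\cup B$ so that $U_i^*$ and $U_i$ have equally many nodes in $A$ and equally many in $B$. Leave all other nodes in place.

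Consider a clique of $H[U_i^*]$ which meets $A\cup B$. Its part in $A\cup B$ lies in $A$, lies in $B$, or meets both and has at most $|Z_i|-\mu_i$ nodes. Replace that part by $U_i\cap A$, by $U_i\cap B$, or by a maximum clique of $H'[Z_i]$, respectively. The result is a clique of $H'[U_i]$ which is no smaller. □

Let $H$ be a fuzzy circular interval graph with $\omega(H)=k$. For each interval, let $A$, $B$ and $D$ be the preimages of its first end, its last end and its interior. The pairs $A,B$ are homogeneous and mutually disjoint. Apply Lemma 3.1 to all of them, and call the resulting graph $H'$ the *reduction* of $H$.

Order the nodes cyclically according to $\phi$, putting $Q\cap A$ last in $A$ and $Q\cap B$ first in $B$. Call the fibres of $\phi$ and the sets $A\cup D$, $D\cup B$, $Q\cup D$ *segments*. Each segment is a clique of $H'$ consisting of at most $k$ consecutive nodes, and every edge of $H'$ lies in a segment.

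In the linear case, numbering the nodes modulo $k$ properly colours $H'$, so $H$ is $k$-colourable by Lemma 3.1. This gives the known fact that fuzzy linear interval graphs are perfect.

**Theorem 3.2** *Every fuzzy circular interval graph has a web partition.*

**Proof:** Let $H$ have $n$ nodes and clique number $k$. We may assume that $k\ge2$ and that $H$ is not a prime web. By induction and Lemma 3.1, it suffices to split the reduction $H'$ into two nonempty parts whose clique numbers add up to at most $k$.

If $n<2k$, Lemma 1.3 gives a node in all maximum cliques of $H'$, and we split off this node. So let $n\ge2k$, and label the nodes by $\mathbf Z_n$ in cyclic order. We use the following observation:

$$\text{if } |U|\ge2q\ge2 \text{ and each segment has at most } q \text{ nodes of } U, \text{ then } \omega(H'[U])\le q.\tag{4}$$

It holds because $H'[U]$ is then a subgraph of $W^{|U|}_{q-1}$.

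If $d=\gcd(n,k)>1$, let $U$ consist of the multiples of $d$. Then (4) applies to $U$ with $q=k/d$, and to its complement with $q=k-k/d$.

Now let $\gcd(n,k)=1$, so that $n\ge2k+1$. Suppose that every window is a segment. Then $H'$ is a prime web, and no two of its nodes have nested closed neighbourhoods. Each reduced pair must then have $|A|,|B|\le1$. No edge was deleted, so $H=H'$, a contradiction.

We may therefore assume that $\{0,\dots,k-1\}$ is not a segment. Every segment then lies in some other window. Choose $0<p<n$ and $q$ with $kp-nq=1$. Then $1\le q\le k-1$. Put

$$U=\Big\{i:\Big\lfloor\frac{p(i+1)-1}{n}\Big\rfloor>\Big\lfloor\frac{pi-1}{n}\Big\rfloor\Big\}.$$

We have $|U|=p$. The window starting at $i$ contains $q+\lfloor pi/n\rfloor-\lfloor(pi-1)/n\rfloor$ nodes of $U$. This is $q+1$ for $i=0$ and $q$ otherwise. Each segment thus has at most $q$ nodes in $U$ and at most $k-q$ outside it. Finally,

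$$kp=nq+1>2kq,\qquad k(n-p)=n(k-q)-1\ge2k(k-q),$$

so (4) applies to both parts. □

## 4 Compositions

Call a composition *good* if each stripe $S$ is perfect, and any adjacent nodes $a\in A$, $b\in B$ are both complete to $S-(A\cup B)$. The compositions in Theorem 1.2 are good: their stripes are perfect by Section 3, and an interval containing $\phi(a)$ and $\phi(b)$ has each $\phi(c)$ in its interior. Goodness is preserved by deleting nodes. By Lovász's replication lemma [12], it is also preserved by replacing nodes with cliques.

Let $H$ be a good composition with $\omega(H)=k\ge1$. We encode $H$ by a multigraph. Replacing the pieces of a composition by small line graphs is a familiar device in colouring (see [8]). Here we must also keep track of every clique.

Properly colour each stripe with $k$ colours, allowing empty classes, so that as few colours as possible appear on $A\cup B$. A class is *outer* if it meets $A\cup B$, and *inner* otherwise. A node of $A\cup B$ is *single* if no other node of $A\cup B$ has its colour.

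**Lemma 4.1** *If a single node of $A$ is adjacent to a single node of $B$, then $A\cup B$ contains a clique which meets every outer class.*

**Proof:** The equally coloured pairs form a matching $N$ in the bipartite graph of nonadjacent pairs between $A$ and $B$. There are $|A|+|B|-|N|$ outer classes. By König's theorem it suffices to show that $N$ is maximum.

Suppose not. Among the optimal colourings having adjacent single nodes $a\in A$, $b\in B$, choose one with a shortest possible augmenting path $a_0b_0a_1b_1\dots a_tb_t$, where $a_0\in A$.

By goodness, a single node with a neighbour in the opposite end is alone in its colour class. This applies to $b$. The single node $a_0$ is adjacent to $b$, since otherwise giving it the colour of $b$ would save an outer class. Hence $a_0$ is also alone in its class, and we may give $b_0$ the colour of $a_0$.

If $t=0$, this saves an outer class. If $t>0$, the new colouring is optimal, $a_1$ is single, and $b$ is still alone in its class. As before, $a_1$ is adjacent to $b$. The augmenting path $a_1b_1\dots a_tb_t$ now contradicts our choice. □

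The multigraph $M$ has as vertices the junctions and one new vertex $m_S$ for each stripe $S$. Each edge $e$ of $M$ represents a nonempty stable set $I_e$ of $H$:

- a spot is represented by an edge between its two junctions;
- an outer class of a stripe $S$, whose ends $A,B$ are at $p,q$, is represented by an edge $pq$, $pm_S$ or $m_Sq$, according as it meets both ends, only $A$, or only $B$.

Let $E_S$ be the set of edges representing outer classes of $S$, and let $D_S$ be the set of spot edges between its junctions. For any three junctions, put the set of spot edges among them into $\mathcal T$. For the triple $\{p,q,m_S\}$, put $E_S\cup D_S$ into $\mathcal T$ if it has at most $k$ edges, and put $E_S$ into $\mathcal T$ otherwise. We say that a constraint $R$ *covers* the subsets of $\bigcup_{e\in R}I_e$.

**Lemma 4.2** *Every constraint has at most $k$ edges. Every clique of $H$ lies in a stripe or is covered by a constraint.*

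**Proof:** We have $|\delta(p)|=|Q_p|\le k$ for a junction $p$. Also $\delta(m_S)\subseteq E_S$ and $|E_S|\le k$. The spots among three junctions form a clique. This proves the first assertion.

Let $Q$ be a clique lying in no stripe. If $Q$ consists of spots, its edges pairwise meet, so they lie in a star or within three junctions.

Otherwise $Q$ meets a stripe $S$, with ends $A,B$ at $p,q$, and $Q\cap S\subseteq A\cup B$. If $Q$ misses $B$ or $A$, it lies in $Q_p$ or $Q_q$ and is covered by a star. If it meets both, then $Q-S$ consists of spots represented in $D_S$. We are done if $E_S\cup D_S\in\mathcal T$.

So let $|E_S|+|D_S|>k$. Then $A\cup B$ contains no clique of size $|E_S|$. By Lemma 4.1 we may assume that $Q\cap B$ has no single node. Each node of $Q\cap S$ then lies in a class meeting $A$, so $\delta(p)$ covers $Q$. □

Discard the members of $\mathcal T$ which lie in a star, and the isolated vertices of $M$. Lemma 4.2 remains true, and each nonempty $E_S$ still lies in a constraint. Every remaining $T$ has an edge between each two vertices of its triple.

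Call $u\in\mathbf Z_+^{V(H)}$ *2-bounded* if $u(Q)\le2$ for every clique $Q$. A *lift* of a 2-packing $z$ is obtained from $\sum_e z_e\chi^{I_e}$ by adding, for each stripe $S$, the incidence vectors of $2-z(E_S)$ inner classes of $S$, with repetitions allowed. On each stripe a lift is the sum of two colour classes. By Lemma 4.2, every lift is 2-bounded.

**Theorem 4.3** *For a good composition with clique number $k$, the all-2 vector is a sum of $k$ 2-bounded vectors.*

**Proof:** Take 2-packings $z_1,\dots,z_k$ from Theorem 2.2. For each stripe, $\sum_i(2-z_i(E_S))=2(k-|E_S|)$, which is twice the number of inner classes. We can therefore choose lifts of the $z_i$ which together use each inner class exactly twice. □

This theorem does not require $H$ to be claw-free. When it is, the summands have a simple form.

**Fact 4.4** *In a claw-free graph, a 2-bounded vector equals $\chi^I+\chi^{I'}+\sum_i\chi^{C_i}$, where $I,I'$ are stable sets and the $C_i$ are distinct odd holes, each a component of the support and disjoint from $I\cup I'$.*

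**Proof:** The support has no triangle and no claw, so its components are paths and cycles. Nodes of value 2 are isolated in the support, and we put them in both $I$ and $I'$. Split the other bipartite components between $I$ and $I'$. □

We next remove the doubling when every odd hole is *dominating*, that is, when each node outside the hole has a neighbour in it.

**Theorem 4.5** *A claw-free good composition $H$ in which every odd hole is dominating has a web partition.*

**Proof:** We use induction on $k=\omega(H)$, the case $k=0$ being trivial. If some stable set meets all maximum cliques, remove it. So assume that there is none. It suffices to find an odd hole $U$ with $\omega(H-U)\le k-2$.

Call a constraint *full* if it has $k$ edges. A 2-packing $z$ is *tight* if $z(R)=2$ for every full $R$. A matching is *tight* if it meets every full constraint.

*Claim 1. There is no tight matching, and every tight 2-packing is the incidence vector of an odd cycle.*

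Let $z$ be tight. It has a lift, because a stripe without inner classes has $E_S$ full, so that $z(E_S)=2$.

Every lift $u$ has value 2 on every maximum clique $Q$. If $Q$ lies in a stripe, this holds because $Q$ meets all its colour classes. If $Q$ is covered by $R$, it holds because $R$ is full and $Q$ meets each $I_e$ with $e\in R$.

If no hole occurred in Fact 4.4, then $I$ would meet all maximum cliques. So a hole occurs. As it is dominating, $u$ is the incidence vector of this one hole.

If $N$ were a tight matching, $2\chi^N$ would be a tight 2-packing having a lift with only even entries, which is impossible. Next, $z$ is 0-1 valued because $u$ is. The edges of each $E_S$ pairwise meet, so different components of the support of $z$ would give different components of the support of $u$. Hence $z$ is a path or a cycle. If it were bipartite, it would split into two tight matchings. This proves the claim.

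We shall use the following twice. If the triples of distinct $T,T'\in\mathcal T$ share two vertices $a,b$, then

$$g(e):=|e\cap\{a,b\}|-\chi^T_e-\chi^{T'}_e\ \ge\ 0\quad\text{for every edge } e.\tag{5}$$

Indeed, an edge of $T\cup T'$ has an end in $\{a,b\}$, and an edge of $T\cap T'$ has both ends there.

*Claim 2. Every tight cycle $C$ passes through all vertices of $M$.*

Suppose that $xy$ is an edge with $x$ not on $C$. If $y$ is not on $C$, then $C+xy$ is a tight 2-packing, contrary to Claim 1. So let $y$ lie on $C$, between $a$ and $b$. Each full constraint contains two consecutive edges of $C$. Call their common vertex its *middle*.

The edge $xy$ and the perfect matching of the path $C-y$ together meet all full stars, and all full constraints whose middle is not $y$. By Claim 1, some full $T\in\mathcal T$ has middle $y$. Its triple is $\{a,y,b\}$.

Now form a matching from $xy$, an edge $ab\in T$, and the perfect matching of $C-\{a,y,b\}$. It meets $T$, all full stars, and all full constraints with middle outside $\{a,y,b\}$. So some full $T'\ne T$ in $\mathcal T$ has middle $a$ or $b$, say $a$.

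The triples of $T$ and $T'$ share $a$ and $y$. The corresponding function $g$ in (5) has total $\deg(a)+\deg(y)-2k\le0$. But $g(xy)=1$, a contradiction. This proves the claim.

The $k$ 2-packings of Theorem 2.2 are necessarily tight. They are therefore Hamilton cycles $C_1,\dots,C_k$ of odd length $n$, and each edge lies in exactly two of them. In particular $M$ is $k$-regular. Since $n$ is odd, $k$ is even.

*Claim 3. Some $C_i$ meets every $T\in\mathcal T$ with $|T|=k-1$.*

If $n=3$, then $\mathcal T$ has at most one member and the claim is clear. Let $n\ge5$, and suppose that $C_1$ misses such a $T$, with triple $\{a,b,c\}$. Then each $C_j$ with $j\ge2$ has two edges in $T$.

We first show that the triple of any full $T'\in\mathcal T$ avoids $a,b,c$. If the two triples share two vertices, the function $g$ in (5) sums to zero on each $C_j$ with $j\ge2$. These cycles cover all edges, so $g=0$. But $g$ sums to 2 on $C_1$. If the triples share only $a$, then each $C_j$ with $j\ge2$ has at $a$ exactly one edge of $T$ and one of $T'$. This gives $2\deg_T(a)=k-1$, although $k$ is even.

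No edge of $C_1$ joins two of $a,b,c$. Such an edge would lie in another $C_j$, which would then have three edges within three vertices. So $a,b,c$ divide $C_1$ into three paths of length at least two. One of them, say the path $P$ from $a$ to $b$, has odd length.

Replace $P$ in $C_1$ by an edge $ab\in T$, obtaining a cycle of length at least five. Add twice the perfect matching of the interior of $P$. The result is a 2-packing with degree two at every vertex. It is tight, because the two edges of $C_1$ in a full $T'$ lie both on the new cycle or both in the interior of $P$. This contradicts Claim 1 and proves Claim 3.

For the cycle $C$ of Claim 3 we have $|R-C|\le k-2$ for every constraint $R$. Hence $|E_S-C|\le k-2$, so each stripe $S$ has at least $2-|C\cap E_S|$ inner classes. Take a lift of $\chi^C$ without repetitions. By the proof of Claim 1, it is the incidence vector of an odd hole $U$. This hole contains two colour classes of each stripe, and contains $I_e$ for each $e\in C$. Lemma 4.2 now gives $\omega(H-U)\le k-2$. □

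## 5 Near-Bipartite Graphs

We return to $G$ and first record two obstructions.

**Proposition 5.1** *Let $A$ be a prime antiweb with stability number $\alpha$.*

*(i) If a node $v$ is complete to $A$, then rank and nonnegativity inequalities do not describe the stable set polytope of $A+v$.*

*(ii) If $\alpha\ge3$, then $2x(A)\le2\alpha$ is not a sum of inequalities (3).*

**Proof:** Suppose that a vector $u$ on $A$ has the same sum $c$ on all windows. Then $u_i=u_{i+\alpha}$ for all $i$. As $\gcd(|A|,\alpha)=1$, $u$ is constantly $c/\alpha$.

In (ii), each summand has value 2 on every window, so its coefficients would be $2/\alpha$. In (i), maximize $x(A)+\alpha x_v$. The windows and $\{v\}$ are all optimal, so a rank inequality used in an optimal dual solution holds with equality on each of them. Equality on $\{v\}$ forces its right-hand side to be 1. Its coefficients on $A$ would then be $1/\alpha$. □

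**Theorem 5.2** *Let $G=(V,E)$ be near-bipartite, let $w\in\mathbf Z_+^V$, and put $k=\alpha_w(G)$.*

*(a) If no node of $G$ is complete to an induced prime antiweb, then $w\cdot x\le k$ is a sum of inequalities (1) and (2), with repetitions allowed. Hence (1), (2) and $x\ge0$ form a TDI system defining $P(G)$.*

*(b) If $G$ has no induced prime antiweb with stability number at least three, then $2w\cdot x\le2k$ is a sum of $k$ inequalities (3), with repetitions allowed. Hence (3) and $x\ge0$ form a totally dual half-integral system defining $P(G)$.*

*(c) If $\overline G$ is connected, then the hypothesis of (a) or that of (b) holds.*

**Proof:** Let $H=\overline G$. Obtain $H^w$ by replacing each node $v$ with a clique of $w_v$ copies, so that $\omega(H^w)=k$. This operation preserves fuzzy circular interval graphs, good compositions and claw-freeness. A stable set or prime web of $H^w$ contains at most one copy of each node, so it projects to a subgraph of the same kind in $H$. It follows that the operation also preserves the property that all odd holes are dominating.

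A web partition of $H^w$ projects to the sum required in (a). A 2-bounded vector on $H^w$ projects, by summing over copies, to a 2-bounded vector on $H$. By Fact 4.4, this is the coefficient vector of an inequality (3).

(a) The hypothesis says that every prime web of $H$ is dominating. If $H$ is connected, Theorems 1.2, 3.2 and 4.5 give a web partition of $H^w$. If $H$ is disconnected, it has no prime web at all. The same theorems then partition the copies of each component into at most $k$ stable sets. We combine these into $k$ stable sets of $H^w$.

(b) Consider a component $H_0$ of $H$, with maximum clique weight $k_0\le k$. If $H_0$ is a good composition, Theorem 4.3 writes the restriction of $2w$ as a sum of $k_0$ 2-bounded vectors. Otherwise Theorem 3.2 applies, and all webs in the partition are odd holes. We obtain $k_0$ such vectors by taking $2\chi^I$ for each stable set $I$ and two copies of $\chi^C$ for each hole $C$. Pad each list to length $k$ with zero vectors, and add the lists termwise over the components.

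In both parts, negative objective coefficients are handled by the nonnegativity constraints.

(c) If $H$ is a fuzzy circular interval graph, Theorem 3.2 gives the conclusion of (a) for $G$ and all its induced subgraphs. By Proposition 5.1(i), the hypothesis of (a) holds. Otherwise $H$ is a good composition, and Theorem 4.3 gives the conclusion of (b) for all $w$. By Proposition 5.1(ii), the hypothesis of (b) holds. □

Proposition 5.1 also shows that neither hypothesis can be weakened.

Theorem 1.1 is a consequence. If $a\cdot x\le1$ is a nontrivial facet of $P(G)$, then $a$ is a vertex of

$$\{a\ge0:\ a(Q)\le1\text{ for every clique } Q\text{ of }\overline G\}.$$

This polytope is the product of the corresponding polytopes for the components of $\overline G$. By Theorem 5.2, each factor is the convex hull of vectors $\chi^A/\alpha(A)$ and $\chi^K+\frac12\sum_i\chi^{A_i}$, with notation as in (2) and (3). Hence $a\cdot x\le 1$ is a join of clique and prime antiweb inequalities.

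### Line Graphs

A line graph is a composition of spots, so Theorem 5.2(b) applies to its complement. Already in this class, no bounded enlargement of the right-hand sides yields total dual integrality. The example is the classical construction of regular multigraphs without proper regular factors (cf. [13]).

**Theorem 5.3** *For each odd $k\ge3$ there is a complement $G_k$ of a connected line graph such that every TDI system with integer coefficients defining $P(G_k)$ has a right-hand side of at least $k$.*

**Proof:** Take a 5-cycle and give its edges, in order, the multiplicities

$$\tfrac{k-1}2,\ \tfrac{k+1}2,\ \tfrac{k-1}2,\ \tfrac{k+1}2,\ \tfrac{k-1}2.$$

One vertex has degree $k-1$ and the others have degree $k$. Take $k$ copies, and join their vertices of degree $k-1$ to a new vertex $c$. The resulting multigraph is $k$-regular and has no triangle. Let $G_k$ be the complement of its line graph. The maximal stable sets of $G_k$ are the stars, so $\alpha(G_k)=k$.

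Suppose that a TDI system has all right-hand sides below $k$. Then $x(V)\le k$ is the sum of two valid integral inequalities $u\cdot x\le j$ and $u'\cdot x\le k-j$ with $0<j<k$. Both hold with equality on every star. Their validity on subsets of stars gives $u,u'\ge0$.

Thus $u$ and $u'$ are the incidence vectors of a $j$-factor and a $(k-j)$-factor. One of these factors has positive even degree, so it contains no bridge. But every edge at $c$ is a bridge, a contradiction. □

We do not know whether Theorem 5.2(b) remains true with $K=K'$ required in (3). Since (3) is the average of two inequalities of that special form, the theorem does give quarter-integral dual solutions for the smaller system.

### T-Perfect Graphs

A graph is *rank-perfect* if rank and nonnegativity inequalities define its stable set polytope. It is *h-perfect* if the rank inequalities of cliques and odd holes suffice, and *t-perfect* if those of nodes, edges and odd cycles suffice. All three properties pass to induced subgraphs.

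**Corollary 5.4** *A near-bipartite graph $G$ is rank-perfect if and only if (1), (2) and $x\ge0$ form a TDI system defining $P(G)$.*

**Proof:** Combine Proposition 5.1(i) with Theorem 5.2(a). □

A t-perfect graph is *dual t-perfect*, or *strongly t-perfect*, if its defining system is TDI. The question whether this always holds is recalled in [15]. It is known to hold, for instance, for graphs with no bad $K_4$ [14], for claw-free graphs [3] and for fork-free graphs [4]. We can now settle it for the t-perfect graphs introduced in [15].

**Corollary 5.5** *For a near-bipartite h-perfect graph, the clique, odd hole and nonnegativity inequalities form a TDI system. In particular, every near-bipartite t-perfect graph is dual t-perfect.*

**Proof:** Corollary 5.4 applies. Let $A$ be an induced prime antiweb. Since $A$ is h-perfect, an optimal dual solution for the objective $x(A)$ uses a clique or odd hole inequality which holds with equality on all windows. As in Proposition 5.1, its coefficients are constant on $A$. So $A$ is itself an odd hole, and (2) consists of odd hole inequalities. In a t-perfect graph, the cliques are nodes, edges and triangles. □

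## References

[1] S. Bianchi, M. Escalante, G. Nasini, L. Tunçel, Lovász–Schrijver SDP-operator, near-perfect graphs and near-bipartite graphs, arXiv:1411.2069, (2014).

[2] H. Bruhn, E. Fuchs, t-perfection in $P_5$-free graphs, arXiv:1507.00173, (2015).

[3] H. Bruhn, M. Stein, t-perfection is always strong for claw-free graphs, *SIAM J. Discrete Math.* **24**, (2010), 770-781.

[4] Y. Cao, S. Wang, On fork-free t-perfect graphs, arXiv:2211.03538, (2022).

[5] M. Chudnovsky, P. Seymour, Claw-free graphs. VII. Quasi-line graphs, *Journal of Combinatorial Theory B* **102**, (2012), 1267-1294.

[6] S. Coulonges, A. Pêcher, A.K. Wagler, Characterizing and bounding the imperfection ratio for some classes of graphs, *Math. Programming* **118**, (2009), 37-46.

[7] A. Hajnal, A theorem on $k$-saturated graphs, *Canadian J. Math.* **17**, (1965), 720-724.

[8] A.D. King, B. Reed, Asymptotics of the chromatic number for quasi-line graphs, *J. Graph Theory* **73**, (2013), 327-341.

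[9] A.D. King, B. Reed, Claw-free graphs, skeletal graphs, and a stronger conjecture on $\omega$, $\Delta$, and $\chi$, *J. Graph Theory* **78**, (2015), 157-194.

[10] Y. Kobayashi, T. Noguchi, Validating a PTAS for triangle-free 2-matching via a simple decomposition theorem, arXiv:2410.17508, (2024).

[11] M. Kouider, G. Sabidussi, Factorisations of 4-regular graphs and Petersen's theorem, *Journal of Combinatorial Theory B* **63**, (1995), 170-184.

[12] L. Lovász, Normal hypergraphs and the perfect graph conjecture, *Discrete Math.* **2**, (1972), 253-267.

[13] J. Petersen, Die Theorie der regulären graphs, *Acta Math.* **15**, (1891), 193-220.

[14] A. Schrijver, Strong t-perfection of bad-$K_4$-free graphs, *SIAM J. Discrete Math.* **15**, (2002), 403-415.

[15] F.B. Shepherd, Applying Lehman's theorems to packing problems, *Math. Programming* **71**, (1995), 353-367.

[16] A.K. Wagler, Antiwebs are rank-perfect, *4OR* **2**, (2004), 149-152.

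[17] A.K. Wagler, On rank-perfect subclasses of near-bipartite graphs, *4OR* **3**, (2005), 329-336.
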